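\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\vp}{\mathbf{p}}

\begin{document}

\title{\textbf{A short proof of the convergence bound for non-homogeneous
birth and death processes on $\Z$ with bounded intensities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{\textbf{Abstract}}

Satin, Razumchik, Zeifman and Kovalev showed that a birth and death process on
$\Z$ with bounded continuous time-dependent intensities is weakly ergodic if it
admits a suitable sequence of weights, and they bounded its rate of convergence.
We give a short proof of this theorem under the same assumptions. It consists of
subtracting two neighbouring backward Kolmogorov equations and applying
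Gronwall's inequality. The bound is proved with absolute values and a factor~2
which are missing from their preprint; an example shows that the bound is then
attained. When the weights give an exponential rate, the same computation yields
a concentration inequality. If the truncated process also has such weights and
both processes start at the origin, it yields a truncation bound uniform in time.

\section{\textbf{Introduction}}

This note deals with a birth and death process (BDP) $X(t)$ on the integers,
which jumps from $i$ to $i+1$ with intensity $\lambda_i(t)$ and from $i$ to $i-1$
with intensity $\mu_i(t)$. The standard example is the double-ended queue of
taxis and passengers~\cite{Ken}, where the sign of $X(t)$ tells which side is
waiting. To compute the limiting characteristics of such a model one has to know
how soon the initial state is forgotten and where the state space may be cut off.

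For bounded intensities both questions were addressed by Satin, Razumchik,
Zeifman and Kovalev~\cite{SRZK}. Their main result, \cite[Theorem~1]{SRZK},
associates a function $\beta(t)$ with a sequence of weights whose infimum is~1.
If $\int_0^\infty\beta=\infty$, the process is weakly ergodic, and initial
distributions with a finite weighted moment merge at least as fast as
$\exp(-\int_0^t\beta)$. The proof follows the method developed for the
non-negative integers in \cite{Z95,GZ}. One probability is eliminated from the
forward equations, the reduced system is conjugated by an infinite matrix made of
triangular blocks, and the Cauchy operator of the new system is estimated through
the logarithmic norm. Two alternative methods are presented in~\cite{Three}, but
for finite state spaces.

The same exponent is known in another line of work as the Chen exponent, or
Wasserstein curvature. For homogeneous BDPs on the non-negative integers
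Chen~\cite{Chen} proved by coupling that it controls the decay of weighted
Lipschitz constants. Wang and Zhao~\cite{WZ} use coupling for time-dependent
intensities and unit weights. Chafa\"i and Joulin~\cite{CJ}, whose work is the
closest to the present note, recover Chen's estimate by intertwining the generator
with the discrete gradient. They introduce a second BDP and its Feynman--Kac
semigroup, and they quote from~\cite{Chen} that the weighted gradient stays
bounded. M\"unch and Wojciechowski~\cite{MW} prove an analogous estimate on graphs
by means of cutoff semigroups. These four papers allow unbounded intensities,
which are not considered here.

The aim of this note is to prove \cite[Theorem~1]{SRZK} without any of these
constructions. The key inequality \eqref{key} is the time-dependent version of
Chen's estimate. The identity \eqref{diff} behind it is the intertwining relation
of~\cite{CJ} with unit weights, and it is adjoint to the transformed system of
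\cite{Z95,SRZK}. Making the coefficients non-negative by an exponential factor is
the classical uniformization device~\cite{Jen}. Our contribution is only the short
route through these ideas, and it rests on the following remark. The
$l_1$-distance is tested by \emph{bounded} functions, conditional expectations of
bounded functions are bounded, and the weights are bounded \emph{below}. The
quantity to be estimated is therefore finite from the outset, and the scalar
Gronwall inequality applies to it directly. There is no matrix to invert, no
equation to solve in a weighted space, no second process to construct and no
moment to control. In particular, weak ergodicity follows for all initial
distributions, whereas the proof in~\cite{SRZK} is written for those with a finite
weighted moment.

One correction is needed. Inequality~(3) of~\cite{SRZK} (all references are to the
arXiv version) is printed without absolute values, with a stray upper summation
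limit $N$, and without a factor~2. In that form it is false. We prove the
corrected inequality, and in Section~4 we show that the factor~2 cannot be
reduced. We also derive versions of the two other results of~\cite{SRZK}; how they
differ from the printed ones is explained after each proof.

Throughout, $\|\mathbf{x}\|=\sum_i|x_i|$ is the $l_1$-norm.

\section{\textbf{Preliminaries}}

As in~\cite{SRZK}, the intensities are continuous functions of $t\ge0$ such that
\begin{equation}\label{bdd}
0\le\lambda_i(t)\le\overline\lambda_i\le\Delta,\qquad
0\le\mu_i(t)\le\overline\mu_i\le\Delta,\qquad i\in\Z,
\end{equation}
for some $\Delta<\infty$. The distribution of $X(t)$ is denoted by
$\vp(t)=(p_i(t))$. The process is \emph{weakly ergodic} if
$\|\vp^*(t)-\vp^{**}(t)\|\to0$ as $t\to\infty$ for any two initial distributions
$\vp^*(0)$ and $\vp^{**}(0)$.

Two textbook facts are used in the proof of Theorem~\ref{t1}. The first is the
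backward Kolmogorov equation~\cite{Fel}. For a bounded function $f$ on $\Z$ and a
fixed $t$, put
\[
u_i(s)=\E\bigl[f(X(t))\mid X(s)=i\bigr],\qquad
v_i(s)=u_i(s)-u_{i-1}(s),\qquad 0\le s\le t .
\]
Then $|u_i(s)|\le\sup|f|$, $u_i(t)=f(i)$, each $u_i$ is continuously
differentiable, and
\begin{equation}\label{back}
-u_i'(s)=\lambda_i(s)v_{i+1}(s)-\mu_i(s)v_i(s).
\end{equation}
The second is Gronwall's inequality. If $m\ge0$ is bounded and measurable on
$[0,t]$, $a\ge0$ is integrable, and $m(s)\le m(t)+\int_s^t a(r)m(r)\,dr$ for all
$s\in[0,t]$, then $m(s)\le m(t)\exp\int_s^t a(r)\,dr$.

Give each edge $\{k-1,k\}$ a positive weight $w_k$, and put
\begin{equation}\label{beta}
\begin{gathered}
\beta_k(t)=\lambda_{k-1}(t)+\mu_k(t)-\frac{w_{k+1}}{w_k}\lambda_k(t)
-\frac{w_{k-1}}{w_k}\mu_{k-1}(t),\\
\beta(t)=\inf_k\beta_k(t).
\end{gathered}
\end{equation}
Let $g_i$ be the total weight of the edges between $0$ and $i$, so that $g_0=0$,
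and let
\[
L(f)=\sup_k\frac{|f(k)-f(k-1)|}{w_k}.
\]

In~\cite{SRZK} the weights are called $d_k$ and the index $0$ is skipped. Thus
$w_k=d_k$, $\beta_k=\beta^{**}_k$ for $k\ge1$, and $w_k=d_{k-1}$,
$\beta_k=\beta^{**}_{k-1}$ for $k\le0$. The four cases in the definition of
$\beta^{**}_k$ are all covered by \eqref{beta}, $\beta(t)$ is the function
$\beta^{**}(t)$ of that paper, and $g_i=\sum_{j=\min(1,i)}^{\max(-1,i)}d_j$ for
$i\ne0$. Since $\beta$ is measurable and $\beta\le2\Delta$, the assumption
$\int_0^\infty\beta=\infty$ made there implies that $\beta$ is locally integrable.

\section{\textbf{Basic estimates}}

\begin{theorem}\label{t1}
Let \eqref{bdd} hold, let $\inf_k w_k=1$, and let $\beta$ be locally integrable.
For two initial distributions put $q_i=p_i^*(0)-p_i^{**}(0)$ and
$T_k=\sum_{i\ge k}q_i$. Then for all $t\ge0$
\begin{equation}\label{main}
\|\vp^*(t)-\vp^{**}(t)\|
\le 2e^{-\int_0^t\beta}\sum_k w_k|T_k|
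\le 2e^{-\int_0^t\beta}\sum_i g_i|q_i| ,
\end{equation}
where the sums may be infinite. If $\int_0^\infty\beta=\infty$, then $X(t)$ is
weakly ergodic.
\end{theorem}

\begin{proof}
Fix $t$ and a bounded $f$. Subtracting the equations \eqref{back} for $k$ and
$k-1$ gives
\begin{equation}\label{diff}
-v_k'=\lambda_kv_{k+1}-(\lambda_{k-1}+\mu_k)v_k+\mu_{k-1}v_{k-1}.
\end{equation}
Hence $y_k(s)=e^{2\Delta(t-s)}v_k(s)$ satisfies
\[
-y_k'=\lambda_ky_{k+1}+(2\Delta-\lambda_{k-1}-\mu_k)y_k+\mu_{k-1}y_{k-1},
\]
and all three coefficients are non-negative. The function
$m(s)=\sup_k|y_k(s)|/w_k$ is measurable, and it is bounded by
$2e^{2\Delta t}\sup|f|$ because $w_k\ge1$. From $|y_j|\le mw_j$ and \eqref{beta}
we get
\[
|y_k'|\le
\bigl(\lambda_kw_{k+1}+(2\Delta-\lambda_{k-1}-\mu_k)w_k+\mu_{k-1}w_{k-1}\bigr)m
\le(2\Delta-\beta)\,w_km .
\]
Integrating over $[s,t]$, dividing by $w_k$ and taking the supremum over $k$, we
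obtain $m(s)\le m(t)+\int_s^t(2\Delta-\beta)m$. Since
$m(s)=e^{2\Delta(t-s)}L(u(s))$, Gronwall's inequality gives
\begin{equation}\label{key}
L(u(s))\le e^{-\int_s^t\beta}\,L(f),\qquad 0\le s\le t .
\end{equation}

Now take $f(i)=\operatorname{sign}(p_i^*(t)-p_i^{**}(t))$, so that $|f|\le1$ and
$L(f)\le2$. By the formula of total probability and summation by parts,
\begin{equation}\label{dual}
\|\vp^*(t)-\vp^{**}(t)\|=\sum_iq_iu_i(0)=\sum_kT_kv_k(0).
\end{equation}
Here the last series is the limit of its symmetric partial sums; the boundary
terms vanish because $u$ is bounded and $T_k\to0$ as $k\to\pm\infty$. By
\eqref{key}, $|v_k(0)|\le2w_ke^{-\int_0^t\beta}$, which proves the first
inequality in \eqref{main}. The second follows from
$|T_k|\le\sum_{i\ge k}|q_i|$ for $k\ge1$ and $|T_k|\le\sum_{i<k}|q_i|$ for
$k\le0$.

Finally, since $\sum_iq_i=0$, we may replace $u_i(0)$ by $u_i(0)-u_0(0)$ in
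\eqref{dual}. Then $|u|\le1$ and \eqref{key} give
\[
\|\vp^*(t)-\vp^{**}(t)\|\le2\sum_i|q_i|\min\bigl(1,\,g_ie^{-\int_0^t\beta}\bigr).
\]
If $\int_0^\infty\beta=\infty$, this tends to zero by dominated convergence.
\end{proof}

The sum $\sum_kw_k|T_k|$ is the norm $\|D\mathbf{z}^*(0)-D\mathbf{z}^{**}(0)\|$
with which the proof in~\cite{SRZK} ends, and $\sum_ig_i|q_i|$ is the sum in the
statement there, taken with absolute values. Both forms of the bound are therefore
covered. The function $\beta$ may change sign, intensities may vanish, and the
weights need not be monotone.

\begin{corollary}\label{c1}
In the setting of Theorem~\ref{t1}, suppose that for some positive constants $M$
and $b$
\begin{equation}\label{exp}
e^{-\int_s^t\beta}\le Me^{-b(t-s)},\qquad 0\le s\le t .
\end{equation}
Put $C=\overline\lambda_0w_1+\overline\mu_0w_0$. Then for all $t\ge0$
\begin{equation}\label{mom}
\sum_ig_ip_i(t)\le G(t):=M\Bigl(e^{-bt}\sum_ig_ip_i(0)+\frac Cb\Bigr),
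\end{equation}
and $\Pr(|X(t)|\ge N)\le G(t)/\min(g_{-N},g_N)$ for every integer $N\ge1$.
\end{corollary}

\begin{proof}
Take $f(i)=\min(g_i,R)$ with $R>0$, so that $L(f)\le1$ and $u_0(t)=f(0)=0$. By
\eqref{back}, \eqref{key} and \eqref{exp},
\[
u_0(0)=\int_0^t(\lambda_0v_1-\mu_0v_0)\,ds\le\frac{MC}{b},\qquad
u_i(0)\le u_0(0)+Me^{-bt}g_i .
\]
Averaging over the initial distribution and letting $R\to\infty$ gives
\eqref{mom}. The last assertion follows by Markov's inequality.
\end{proof}

In \cite[Corollary~1]{SRZK} the factor $1/\min(g_{-N},g_N)$ is replaced by the
larger $1/g_{-N}+1/g_N$, and the initial moment is summed over $|i|\le N$ only.
The sum has to be taken over all $i$, as the first example in Section~4 shows.

Now let $N_1<0<N_2$. The truncated process $\widetilde X(t)$, with distribution
$\widetilde\vp(t)$, lives on $\{N_1,\dots,N_2\}$. It has the same intensities as
$X(t)$, except that $\mu_{N_1}$ and $\lambda_{N_2}$ are replaced by zero. Give its
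edges their own positive weights $\widetilde w_k$, $N_1<k\le N_2$, and define
$\widetilde\beta(t)$, $\widetilde g_i$ and $\widetilde C$ as before, omitting the
terms that contain the two deleted intensities and taking the infimum over these
edges only. With the same terms omitted, the proofs of \eqref{key} and \eqref{mom}
apply to $\widetilde X(t)$; here $m$ is bounded because there are finitely many
edges.

\begin{theorem}\label{t2}
Let $X(t)$ satisfy the assumptions of Corollary~\ref{c1}, let $\widetilde\beta$
satisfy \eqref{exp} with positive constants $\widetilde M$ and $\widetilde b$, and
let $X(0)=\widetilde X(0)=0$. Put
\[
\varepsilon=\frac{M\widetilde M\widetilde C}{b\,\widetilde b}
\left(\frac{\overline\mu_{N_1}w_{N_1}}{\widetilde g_{N_1}}
+\frac{\overline\lambda_{N_2}w_{N_2+1}}{\widetilde g_{N_2}}\right).
\]
Then for all $t\ge0$
\begin{equation}\label{trunc}
\|\vp(t)-\widetilde\vp(t)\|\le2\varepsilon,\qquad
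|\E X(t)-\E\widetilde X(t)|\le\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Let $f$ be bounded, and let $u$ and $v$ correspond to the original process. The
finite sum $\Phi(s)=\sum_i\widetilde p_i(s)u_i(s)$ equals $\E f(X(t))$ at $s=0$
and $\E f(\widetilde X(t))$ at $s=t$. Differentiate it, using the forward equation
for $\widetilde\vp$ and \eqref{back} for $u$. The transitions common to the two
processes cancel, which leaves the usual Duhamel identity
\[
\Phi'=\mu_{N_1}\widetilde p_{N_1}v_{N_1}-\lambda_{N_2}\widetilde p_{N_2}v_{N_2+1}.
\]
By \eqref{key} and \eqref{exp}, $|v_k(s)|\le Me^{-b(t-s)}w_kL(f)$. By \eqref{mom}
for the truncated process,
$\widetilde p_i(s)\le\widetilde M\widetilde C/(\widetilde b\,\widetilde g_i)$ for
$i\ne0$. Integration over $[0,t]$ gives
\[
|\E f(X(t))-\E f(\widetilde X(t))|\le\varepsilon L(f).
\]
For the first bound take $f(i)=\operatorname{sign}(p_i(t)-\widetilde p_i(t))$, for
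which $L(f)\le2$. For the second take $f(i)=\max(-R,\min(i,R))$, for which
$L(f)\le1$, and let $R\to\infty$; this is legitimate since
$\E|X(t)|\le2\Delta t$.
\end{proof}

The bound in \cite[Theorem~2]{SRZK} has the larger numbers $g_{N_1-1}$ and
$g_{N_2+1}$ in place of $w_{N_1}$ and $w_{N_2+1}$, and the factor $4/d$, with
$d=\min(w_0,w_1)$, in place of~2. So \eqref{trunc} implies it whenever $d\le2$, in
particular when $d_1=1$, as in both examples of that paper. We do not prove the
printed constant for $d>2$, nor the bound for
$\sum_i|i|\,|p_i(t)-\widetilde p_i(t)|$ given there after the theorem. Their
derivation in~\cite{SRZK} uses the inequality
$\sum_ig_i|q_i|\le\sum_kw_k|T_k|$ for a difference of two distributions, and this
fails for the point masses at $2$ and $1$. Theorem~\ref{t1} is not affected.

\section{\textbf{Numerical examples}}

The first example shows that \eqref{main} is sharp. Let $a(t)\ge0$ be bounded and
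continuous, with $\int_0^\infty a=\infty$, and put
\[
\mu_i=0\ \ (i\le0),\qquad \mu_1=a,\qquad \mu_i=2a\ \ (i\ge2),\qquad
\lambda_i=\mu_{-i}\ \ (i\in\Z).
\]
The particle moves towards the origin and stays there. Take
$w_k=w_{1-k}=2^{k-1}$ for $k\ge1$. Then $\beta_1=a$, $\beta_2=3a/2$, $\beta_k=a$
for $k\ge3$, and $\beta_{1-k}=\beta_k$, so $\beta=a$. For the initial states $1$
and $0$ both sums in \eqref{main} equal~1, while
\[
\|\vp^*(t)-\vp^{**}(t)\|=2e^{-\int_0^ta}.
\]
Thus \eqref{main} is an equality for every $t$. If $a\equiv1$, then
Corollary~\ref{c1} applies with $C=0$. For $X(0)=N+1$ we have
$\Pr(|X(0)|\ge N)=1$, so the states $|i|>N$ cannot be left out of $G(t)$.

The second example is the double-ended queue of \cite[Section~4]{SRZK}. Here
$\mu_i(t)=\mu^-(t)=1+\frac18\sin2\pi t$ for $i\le0$,
$\mu_i(t)=\mu^+(t)=4+\frac14\cos2\pi t$ for $i\ge1$, and
$\lambda_i(t)=2\mu^-(t)$ for all $i$. The weights $w_k=\delta^{|k-1|}$ give
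\[
\beta_k=
\begin{cases}
(1-1/\delta)(2-\delta)\mu^-, & k\le0,\\
\mu^+-(3\delta-2)\mu^-, & k=1,\\
(1-1/\delta)(\mu^+-2\delta\mu^-), & k\ge2.
\end{cases}
\]
We have $7/8\le\mu^-\le9/8$ and $\mu^+\ge15/4$. Hence $\delta=8/7$ gives $M=1$ and
$b=3/32$. Truncation only removes non-positive terms from \eqref{beta}, so for the
truncated process $\delta=\sqrt2$ gives $\widetilde M=1$, $\widetilde b=0.15$ and
$\widetilde C<3.85$. (Both values of $\delta$ are those chosen in~\cite{SRZK}.)
Let $N_2=-N_1=N$ and let both processes start at the origin. Keeping only the
largest term in each of $\widetilde g_{-N}$ and $\widetilde g_N$, we get
\[
\varepsilon\le\frac{3.85}{(3/32)\cdot0.15}
\Bigl(\frac97+\frac{9\sqrt2}{4}\Bigr)\Bigl(\frac{4\sqrt2}{7}\Bigr)^N
\le1230\Bigl(\frac{4\sqrt2}{7}\Bigr)^N .
\]
For $N=150$ this gives $\|\vp(t)-\widetilde\vp(t)\|\le4\times10^{-11}$ for all
$t\ge0$. The figure reported in~\cite{SRZK} is $10^{-7}$.

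\section{\textbf{Conclusion}}

For BDPs on $\Z$ with bounded intensities, the convergence theorem
of~\cite{SRZK}, with its best constant, follows from one Gronwall estimate for the
differences of a bounded solution of the backward equation. Under the exponential
condition \eqref{exp} the same estimate gives the concentration and truncation
bounds of Corollary~\ref{c1} and Theorem~\ref{t2}. The weights enter as the edge
lengths of a metric on $\Z$, as they do in \cite{Chen,CJ}. The proof does not say
how to choose them, and this still has to be done for each model.

\end{document}
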